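\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\numberwithin{equation}{section}

\title{On the sharp Beurling estimate for the $p$-Laplacian\\ and connected sets in the optimal $p$-compliance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
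\maketitle

\begin{abstract}
In every dimension $N\geq2$ and for all sufficiently large $p$, we prove that a nonnegative $p$-subharmonic function with a zero on each sphere centered at the origin decays at least like $|x|^{1-(N-1)/p}$. This is the exponent of a half-line, and the half-line solutions are the only nonzero blow-up limits. It follows that extending a connected set lowers the $p$-compliance at most in proportion to the added length. It also follows that optimal sets, in any bounded open set, are finite trees which blow up to half-lines at their endpoints.
\end{abstract}

\section{Introduction}

We fix a dimension $N\geq2$ and exponents $p\in(N,+\infty)$ and $q>Np/(Np-N+1)$, and we put
\[
\alpha=1-\frac{N-1}{p},\qquad \beta=\frac{p-N+1}{p-1},\qquad \gamma=\frac{p-N}{p-1}.
\]
Let $\Omega\subset\R^N$ be open and bounded, and let $f\in L^q(\Omega)$. For a closed set $\Sigma\subsetneq\overline\Omega$, let $u_\Sigma$ be the minimizer over $W^{1,p}_0(\Omega\setminus\Sigma)$ of
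\[
E_{f,\Omega}(u)=\frac1p\int_\Omega|\nabla u|^p\,dx-\int_\Omega fu\,dx .
\]
Both $f$ and $u_\Sigma$ are extended by zero. The $p$-compliance of $\Sigma$ is $C_{f,\Omega}(\Sigma)=-E_{f,\Omega}(u_\Sigma)=\frac1{p'}\int|\nabla u_\Sigma|^p\,dx$.

\begin{problem}\label{P}
Given $\lambda>0$, minimize $C_{f,\Omega}(\Sigma)+\lambda\mathcal H^1(\Sigma)$ over closed connected sets $\Sigma\subsetneq\overline\Omega$.
\end{problem}

This problem and its constrained form were studied in \cite{BSa,CLLS,BL,B2}. Bulanyi \cite{B1} showed that connectedness cannot be dropped: many short segments of arbitrarily small total length make the compliance arbitrarily small. One would like to know what exactly connectedness prevents. In particular, is the gain from extending a connected set at most proportional to the added length?

An arc of length $r$ attached at $z\in\Sigma$ can lower the compliance by an amount of order $r^{N-p}\max_{\overline B_r(z)}|u_\Sigma|^p$. So the question is whether $u_\Sigma$ decays like $r^\alpha$ at \emph{every} point of \emph{every} continuum. No smaller exponent would do. For general closed sets the best exponent is $\gamma<\alpha$, as the fundamental solution $|x|^\gamma$ shows. The exponent $\alpha$ is that of a half-line, by Krol' \cite{K} for $N=2$ and by Akman, Lewis and Vogel \cite{ALV} in general. We shall check that the corresponding solution is
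\begin{equation}\label{W}
W(x)=\inf_{s>0}\bigl(s^{-1/p}|x+se_1|\bigr)^\beta .
\end{equation}

For $N=p=2$, the half-line is the worst continuum by Beurling's projection theorem \cite{Beu}. The symmetrization proofs of such theorems \cite{BT} use the linearity of the equation. For the $p$-Laplacian, Maz'ya's estimate \cite{M} gives some positive exponent, and sharp exponents are known for flat sets and circular cones \cite{Lu,ALV}. We know of no earlier sharp estimate for general continua in dimension $N\geq3$, for any $p$. Our main result is the following.

\begin{theorem}\label{T1}
For each $N\geq2$ there is $p_0=p_0(N)$ such that the following holds for $p\geq p_0$. Let $u\in W^{1,p}(B_R)$ and $h\in L^q(B_R)$ be nonnegative, with $-\Delta_pu\leq h$ in $B_R$. Assume that $u$ has a zero on $\partial B_r$ for each $r\in(0,R)$.
\begin{itemize}
\item[(i)] There is $C=C(N,p,q)$ such that, for $x\in B_R$,
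\[
u(x)\leq C\Bigl(\frac{|x|}{R}\Bigr)^{\alpha}\Bigl(\max_{\overline B_R}u+\bigl(R^{p-N/q}\|h\|_{L^q(B_R)}\bigr)^{1/(p-1)}\Bigr).
\]
\item[(ii)] There is $\kappa\geq0$ with the following property. Each sequence $r_i\to0$ has a subsequence along which $r_i^{-\alpha}u(r_ix)\to\kappa W(Ox)$ locally uniformly, for some orthogonal map $O$.
\end{itemize}
\end{theorem}

The next result concerns all connected sets, optimal or not.

\begin{theorem}\label{T2}
Let $p\geq p_0$ and $d>0$. There is $C=C(N,p,q,\Omega,f,d)$ such that the following holds for each closed connected $\Sigma\subsetneq\overline\Omega$ with $\diam\Sigma\geq d$.
\begin{itemize}
\item[(i)] $|u_\Sigma|\leq C\dist(\cdot,\Sigma)^\alpha$, and $\int_{B_r(z)}|\nabla u_\Sigma|^p\,dx\leq Cr$ for $z\in\Sigma$ and $r>0$.
\item[(ii)] If $\Sigma'$ is closed, connected, of finite length, and $\Sigma\subset\Sigma'\subset\overline\Omega$, then
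\[
C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma')\leq C\,\mathcal H^1(\Sigma'\setminus\Sigma).
\]
\item[(iii)] For each $z\in\Sigma$ there is $\kappa(z)\geq0$ such that all limits of $r^{-\alpha}u_\Sigma(z+rx)$ as $r\to0$ have the form $\pm\kappa(z)W(Ox)$. If $\kappa(z)>0$, all blow-up limits of $\Sigma$ at $z$ are half-lines. For each $\kappa_0>0$ the set $\{z\in\Sigma:\kappa(z)\geq\kappa_0\}$ is finite.
\end{itemize}
\end{theorem}

By \cite{B1}, assertion (ii) fails for disconnected $\Sigma'$. The number $\kappa(z)$ is a nonlinear counterpart of the stress intensity factor of Chambolle and Lemenant \cite{CL} for nonsmooth planar cracks.

\begin{theorem}\label{T3}
Let $p\geq p_0$ and let $\Sigma$ be a solution of Problem~\ref{P} with more than one point. Then $\Sigma$ is homeomorphic to a finite tree. At each endpoint $z$ one has $\kappa(z)^p\geq\lambda/C(N,p)$, so all blow-up limits of $\Sigma$ at $z$ are half-lines.
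\end{theorem}

No regularity of $\partial\Omega$ is assumed. For $N=p=2$ and $C^1$ domains, this structure is due to Chambolle, Lamboley, Lemenant and Stepanov \cite{CLLS}. For other $N$ and $p$, the papers \cite{BL,B2} exclude loops and prove regularity almost everywhere. In \cite{B2} the lack of a monotonicity formula is named as the obstacle to classifying blow-up limits. For the average distance problem, which corresponds to $p=\infty$, see \cite{BSt,OKK}.

We construct a substitute for the missing formula. It is a quantity on spheres whose positivity propagates outwards. As in \cite{ACF,Bon}, everything reduces to an inequality on one sphere. We prove that inequality with a field of slopes and the Weierstrass excess function. For large $p$, the leading part of the inequality is the first Dirichlet eigenvalue inequality on a hemisphere, and the gap to the next eigenvalue absorbs all errors. This is why we obtain the exact exponent rather than an approximation to it.

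The threshold $p_0$ comes from a compactness argument and is not explicit. We do not treat $N-1<p<p_0$, and we do not prove that the direction of the limiting half-line is unique.

\section{Preliminaries}

We assume $p\geq 6N$ and identify Sobolev functions with their continuous representatives. We write
\[
n=N-1,\qquad a=1-\frac1p,\qquad k=\frac np,\qquad j=p(1-\beta)=p'(n-1),\qquad I(\psi)=\sin^{n-1}\psi .
\]
Thus $\alpha=a\beta=1-k$. The assumption on $q$ means that $\delta_1:=N/q'-k>0$.

The measure on the unit sphere $\Sp\subset\R^N$ is normalized so that a cap of radius $\psi$ has measure $\int_0^\psi I$ and perimeter $I(\psi)$. For $U\in W^{1,p}(\Sp)$, let $U^*$ be its nondecreasing rearrangement on $([0,\pi],I\,d\psi)$. It is absolutely continuous. There is a measure preserving map $\varrho:\Sp\to[0,\pi]$ with $U=U^*\circ\varrho$ \cite{R}, which we call a \emph{rank} of $U$.

\begin{lemma}\label{rearr}
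\begin{itemize}
\item[(i)] If the Borel function $\Xi(\psi,z)\geq0$ is convex and nondecreasing in $z\geq0$, then $\int_\Sp\Xi(\varrho,|\nabla U|)\geq\int_0^\pi\Xi(\psi,(U^*)')I\,d\psi$.
\item[(ii)] Let $U\in W^{1,p}((t_1,t_2)\times\Sp)$. For a.e.\ $t$, each rank $\varrho$ of $U(t)$ and each $\theta\in L^{p'}(I\,d\psi)$ satisfy $\int_\Sp\theta(\varrho)\partial_tU=\int_0^\pi\theta\,\partial_tU^*I\,d\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
By the coarea formula and the isoperimetric inequality, the conditional expectation of $|\nabla U|$ given $\varrho$ is at least $(U^*)'$. Jensen's inequality gives (i).

Rearrangement is a contraction in $L^p$, so $U(t)$ and $U^*(t)$ are both absolutely continuous and a.e.\ differentiable in $L^p$. Fix a point $t$ of differentiability. For bounded nondecreasing $\theta$ we have $\int\theta(\varrho)U(t')\leq\int\theta U^*(t')I$, with equality at $t'=t$. Hence the derivatives agree at $t$. Such $\theta$ span a dense subspace of $L^{p'}$.
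\end{proof}

\begin{lemma}\label{elem}
Let $\zeta,\nu\in\R^2$, $|\nu|=1$ and $T=|\zeta|^{p-2}$. Put
\[
D_1=|\zeta|^p-1-p\,\nu\cdot(\zeta-\nu),\qquad D_2=(T\zeta-\nu)\cdot(\zeta-\nu).
\]
Then $\frac p2|\zeta-\nu|^2\leq D_1\leq pD_2$ and, with an absolute constant $C$,
\begin{gather}
D_2=\tfrac12(1+T)|\zeta-\nu|^2+\tfrac12(T-1)(|\zeta|^2-1),\label{D2}\\
(T-1)^2|\zeta-\nu|^2\leq\tfrac83D_1D_2,\qquad |T\zeta-\nu|\leq C\bigl(D_1^{1/2}+D_1\bigr).\label{cross}
\end{gather}
\end{lemma}

\begin{proof}
Identity \eqref{D2} follows by expansion, and $D_1\leq pD_2$ by convexity of $|\cdot|^p$. With $\theta=1-2/(p-2)\in[1/2,1]$, Jensen's inequality gives
\[
D_1-\frac p2|\zeta-\nu|^2=\frac p{p-2}\int_1^T(z-1)z^{-\theta}dz\geq\frac{(T-1)^2}2\Bigl(\frac{1+2T}3\Bigr)^{-\theta}\geq\frac{3(T-1)^2}{4(1+T)}.
\]
This proves the remaining claims, except the last one for $|\zeta|\geq2$. In that case $D_1\geq|\zeta|^p/2$.
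\end{proof}

\begin{lemma}\label{comp}
Let $u_i\geq0$ be locally uniformly bounded in an open set, with $-\Delta_pu_i\leq h_i$ and $h_i\to0$ in $L^1_{\rm loc}$. Then a subsequence converges locally uniformly and in $W^{1,p}_{\rm loc}$ to a function $u$ with $\Delta_pu\geq0$.
\end{lemma}

\begin{proof}
The Caccioppoli and Morrey inequalities give weak and locally uniform convergence. Test the inequality for $u_i$ with $\varphi(u_i-u+\ep_i)$, where $\varphi\geq0$ is a cut-off and $\ep_i=\max_{\operatorname{supp}\varphi}|u_i-u|$. This yields $\limsup\int\varphi|\nabla u_i|^{p-2}\nabla u_i\cdot\nabla(u_i-u)\leq0$, and strong convergence follows.
\end{proof}

We now parametrize the half-line solution. For $c\in[0,2]$ let
\begin{gather*}
s=\bigl(1+p(p-2)c^2\bigr)^{-1/2},\qquad J=1+(p-2)c^2,\qquad y=(p-2)c^2/J,\\
V=pcs^a,\qquad P=s(pc^2-1),\qquad F=V^\beta/s .
\end{gather*}
Differentiation gives
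\begin{equation}\label{der}
\frac{d\log V}{dc}=\frac{Js^2}c,\qquad \frac{dP}{d\log V}=p^2c^2s,\qquad m:=\frac{d\log F}{d\log V}=\beta+py,\qquad am+k=\frac1{Js^2}.
\end{equation}
We regard all these quantities as functions of $V$. Beyond $c=2$ we continue $P$ and $F$ continuously as constant multiples of $V^{p-n}$, so that $m=p-n$ there. For $\xi\in\R^2$ and $\eta\geq0$ put
\[
w=\frac{FV^{p-n}}p,\qquad H(V,\xi)=w|\xi|^{p-2}\bigl(m|\xi|^2-(am+k)\xi_1\bigr),\qquad L(V,\eta)=H(V,(a,\eta)).
\]
If $\bar\xi=(a,\eta)=|\bar\xi|(\cos\chi,\sin\chi)$, then
\begin{equation}\label{L}
\begin{gathered}
L=w|\bar\xi|^p\Bigl(m\sin^2\chi-\frac ka\cos^2\chi\Bigr),\qquad \eta L_\eta=\sin^2\chi\,\bigl(2mw|\bar\xi|^p+(p-2)L\bigr),\\
H_{\xi_1}(V,\bar\xi)=w|\bar\xi|^{p-2}\bigl(am-k+(p-2)(am\sin^2\chi-k\cos^2\chi)\bigr).
\end{gathered}
\end{equation}

For $c\leq1$ define $\phi\in[0,\pi]$ by $P=-\cos\phi$, so that $\sin\phi=pcs\sqrt{1-c^2}$. Let $V_0$ be the inverse of $V\mapsto\phi$. Its logarithmic derivative is $\eta_0(V)=\sqrt{1-c^2}/(pc)$. For $\eta=\eta_0$ we write $\chi=\chi_0$, and we find
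\begin{gather}
|\bar\xi|=\frac1{pcs},\qquad \cos\chi_0=(p-1)cs,\qquad \sin^2\chi_0+\frac{\cos^2\chi_0}{p-1}=\frac1{am+k},\qquad w|\bar\xi|^{p-2}=pc^2V^{-j},\label{mod1}\\
\ell_1:=\eta L_\eta=V^{-j}(\beta+y)(1-c^2),\qquad \ell_2:=\eta L_\eta-L=V^{-j}\bigl(\alpha+(n-1)c^2\bigr).\label{mod2}
\end{gather}

\begin{lemma}\label{model}
We have $W(x)=|x|^\alpha V_0(\psi)^\beta$, where $\psi$ is the angle between $x$ and $-e_1$, and $W$ is $p$-harmonic off the half-line $\{W=0\}$. The function $V_0$ solves the Euler--Lagrange equation of $\int_0^\pi L(V,(\log V)')I\,d\psi$, and this integral vanishes at $V_0$.
\end{lemma}

\begin{proof}
The optimal $s$ in \eqref{W} satisfies $|x+se_1|^2=ps(x_1+s)$. Writing $|x+se_1|=psc$, we get $x_1=s(pc^2-1)$ and $|x|^2=s^2(1+p(p-2)c^2)$. This is the stated formula.

Along $V_0$, the flux $\Xi=IV^{p-n}|\bar\xi|^{p-2}\eta_0$ equals $(s^{1/p}\sqrt{1-c^2})^n$. Since $dc/d\psi=\sqrt{1-c^2}/(pJs^2)$, we obtain $\Xi'=-ka\,\Xi/\eta_0$, which is the equation $\Delta_pW=0$. It also gives $(F\Xi)'=pIL$, and $F\Xi$ vanishes at $0$ and $\pi$.

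As $\eta_0>0$ on $(0,\pi)$, the Euler--Lagrange equation is equivalent to $-(I\ell_2)'=I'L$, that is, to
\begin{equation}\label{EL}
\ell_2'(\phi)=-\ell_1(\phi)\,I'(\phi)/I(\phi).
\end{equation}
This holds because $-d\ell_2/dc$ and $\ell_1\,d\log I(\phi)/dc$ both equal $(n-1)V^{-j}c^{-1}s^2J(\beta+y)(1-pc^2)$.
\end{proof}

The function $W$ lies in $W^{1,p}_{\rm loc}(\R^N)$ and is $p$-harmonic where positive, so it is $p$-subharmonic. Hence the exponent in Theorem~\ref{T1} is optimal.

\section{An inequality on the sphere}

We first fix some constants depending only on $N$. Let $\sigma=\int_{\pi/2}^\pi\cos^2\psi\,I\,d\psi$. Let $\mu(d)$ be the first Dirichlet eigenvalue of a cap of radius $\pi/2+d$, with $\mu(\pi/2)=0$. The function $\mu$ is smooth near $0$, $\mu(0)=n$, and $\mu'(0)=-1/\sigma$ by Hadamard's formula. So there is $C_0\geq1$ with
\begin{equation}\label{eig}
\sigma(\mu(d)-n)\geq-d-C_0d^2\qquad\text{for }-1\leq d\leq\pi/2 .
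\end{equation}
Put $\delta=1/(240C_0)$. The second axially symmetric Dirichlet eigenvalue of a hemisphere is $3(n+2)>\frac52n$. By compactness we can therefore choose $K\geq2/\delta$ so large that
\begin{equation}\label{gap}
\int_{\pi/2}^\pi\Bigl(\frac25v'^2-nv^2\Bigr)I\,d\psi+\frac K2v(\pi/2)^2>0\quad\text{whenever } v\neq0\text{ and }\int_{\pi/2}^\pi v\cos\psi\,I\,d\psi=0 .
\end{equation}
Let $\Phi(d)=(e^{Kd}-1)/K$. Since $(\Phi(d)-d)/d^2$ is increasing,
\begin{equation}\label{Phi}
\Phi\geq-\delta/2,\qquad\text{and}\qquad \Phi(d)\geq d+2C_0d^2\quad\text{for }d\geq-\delta .
\end{equation}

Let $\ep>0$ be small and let $p$ be large in terms of $\ep$. In this section $C$ depends only on $N$, and $C_\ep$ only on $N$ and $\ep$. We write $o_p(1)$ for a quantity that tends to zero as $p\to\infty$ with $\ep$ fixed. We write $o(1)$ for one that tends to zero when first $p\to\infty$ and then $\ep\to0$. Both are uniform in all other variables.

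Put $\phi_\pm=\pi/2\pm\ep$. We define a slope $\eta(\psi,V)$ on four zones of $(0,\pi)\times(0,\infty)$.
\begin{itemize}
\item \emph{Front zone}: $P>\sin\ep$. Here $\eta\,dP/d\log V=\sin\psi$.
\item \emph{Middle zone}: $\phi_-<\phi\leq\phi_+$ and $\psi\leq\pi/2+\delta$. Here $\eta=\eta_0(V)$.
\item \emph{Back zone}: $\phi\leq\phi_-$ and $\psi\leq\pi/2+\delta$. Here $\sqrt{a^2+\eta^2}=\varsigma/(pcs)$, where
\[
x=\int_0^\psi\sin^{\beta-1},\qquad X=\int_0^\phi\sin^{\beta-1},\qquad E=e^{K(X-x)},\qquad \varsigma=E^{\frac1{p-1}}\Bigl(\frac{\sin\phi}{\sin\psi}\Bigr)^{1-\beta}.
\]
\item \emph{Residual zone}: $\phi\leq\phi_+$ and $\psi>\pi/2+\delta$. Here $\eta=\ep\min\{\eta_0(V),1\}$.
\end{itemize}
The graph of $V_0$ lies in the first three zones, and $\eta=\eta_0$ on it. From now on $\bar\xi$, $\chi$, $L$ and $L_\eta$ are evaluated at $\eta(\psi,V)$. We set
\begin{gather*}
g=H_{\xi_1}(V,\bar\xi),\qquad G(\psi,V)=\int_0^Vg(\psi,V')\frac{dV'}{V'},\qquad \omega=\frac{w|\bar\xi|^{p-2}}p,\qquad M=a\omega-\frac Gp,\\
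\mathfrak a=I(\psi)\bigl(L_\eta\,d\log V+(L-\eta L_\eta)\,d\psi\bigr).
\end{gather*}

\begin{lemma}\label{zones}
The slope $\eta$ is well defined, and in all zones
\begin{equation}\label{ell}
m\Bigl(\sin^2\chi+\frac{\cos^2\chi}p\Bigr)\geq\frac{\ep^2}C .
\end{equation}
\begin{itemize}
\item[(i)] In the front zone, $\sin\chi\leq C_\ep/p$. The ratios $m/p$, $\omega/P^2$, $g/(pP)^2$ and $(dP/d\log V)/(pP)$ are $1+o_p(1)$. Moreover,
\[
\mathfrak a=I\bigl((2+R_1)\sin\psi\,dP-(\sin^2\psi+nP^2+R_2)\,d\psi\bigr),\qquad |R_1|+|\partial_\psi R_1|+\frac{|R_2|}{P^2}=o_p(1).
\]
On $\{P\leq3/2\}$, the $C^2$ norms of $R_1$, $R_2$ and $\omega-P^2$ in $(\psi,P)$ are $o_p(1)$.
\item[(ii)] In the middle zone, $\mathfrak a=I(\psi)(\ell_1\,d\phi-\ell_2\,d\psi)$, with $1-o(1)\leq\ell_1\leq3$ and $\ell_2=1+o(1)$. Also $\omega+p^{-2}|g|+|\partial_\phi M|=o(1)$.
\item[(iii)] In the back zone, let $Z$ be the value of $dX/dx$ that corresponds to the slope $\eta$. Then $\mathfrak a=(E+R_3)\,dX-(E+R_4)\,dx$ and $(E+R_3)/Z\geq1/C$. Each $R\in\{R_3,R_4,Z-1\}$ is bounded and satisfies
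\begin{equation}\label{R}
\bigl|(x\partial_x)^i(X\partial_X)^lR\bigr|\leq o_p(1)\,(1+X/x)\qquad\text{for }i+l\leq2 .
\end{equation}
Also $(\omega+|\partial_x\omega|x+p^{-2}|g|+|\partial_XM|)\,I\,d\psi\leq o_p(1)\,dx$.
\item[(iv)] In the residual zone, $|L-\eta L_\eta|+\omega+p^{-2}|g|+p^{-1}|G|=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\ep/2\leq c\leq2$, the functions $P/c$, $pcs$, $V$ and $m/p$ tend to $1$ with all derivatives in $c$. With $z=pc\eta$, the definitions give
\[
\omega=c^2V^{-j}\bigl(1+s^2(z^2+c^2-1)\bigr)^{p/2-1},\qquad L=\frac{\omega}{c^2}\Bigl(\frac mpz^2-nac^2\Bigr).
\]
Since $s^2\leq C_\ep p^{-2}$, we have $\omega\to c^2$ and $L\to z^2-nc^2$ with all derivatives in $(c,z^2)$, for bounded $z$. Beyond $c=2$ we have $w=w_2P^2$ with $w_2a^{p-2}=(1+o_p(1))p$. With $z=(p-n)P\eta$,
\[
L=w_2\Bigl(a^2+\frac{z^2}{(p-n)^2P^2}\Bigr)^{p/2-1}\Bigl(\frac{z^2}{p-n}-kaP^2\Bigr).
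\]
These formulas and \eqref{L} give (i), and \eqref{ell} in this zone.

(ii) Here $c\leq2\ep$ and $V=1+o(1)$. By \eqref{L} and \eqref{mod1}, $\omega=c^2V^{-j}$ and $|g|\leq Cp^2\omega$. Since $dc/d\phi\leq1$ and $d\log V/d\phi\leq1/(pc)$, we get $|\partial_\phi M|\leq Cc$. The other claims are contained in \eqref{mod1} and \eqref{mod2}.

(iii) Here $s\geq\sin\ep$. The quantities $s$, $m$, $\sin\chi_0$ and $\sin\phi/V$ are smooth functions of $(1/p,\phi)$. At $1/p=0$ they equal $\cos\phi$, $\cos^{-2}\phi$, $\cos\phi$ and $1$. Consider
\[
D=\cos^2\chi-\cos^2\chi_0=(\varsigma^{-2}-1)\cos^2\chi_0 .
\]
We have $\cos\chi_0\leq C\sin\phi$ and $\varsigma\geq e^{-C/p}\sin^{1-\beta}\phi$, so $D\leq C/p$. Hence $\eta$ is well defined and $m\sin^2\chi\geq1-o_p(1)$. The first and second derivatives of $\log\varsigma$ with respect to $\log x$ and $\log X$ are $O(1/p)$. Together with the same two bounds, this shows that $D$ satisfies \eqref{R}. Next,
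\[
Z=E^{\frac1{p-1}}\frac{\sin\chi}{\sin\chi_0},\qquad w|\bar\xi|^pI\,d\psi=\frac{E^{p'}}{ps^2}\Bigl(\frac{\sin\phi}V\Bigr)^jdx,\qquad E+R_3=\frac{I\eta L_\eta}Z\,\frac{d\psi}{dx}.
\]
By \eqref{L}, the functions $R_3$, $R_4$ and $Z-1$ are therefore smooth functions of $(1/p,\phi,D,X-x)$ which vanish when $1/p=D=0$. This gives \eqref{R}. The same formulas give $(E+R_3)/Z\geq(1-o_p(1))E$.

Finally, $\omega=w|\bar\xi|^p\cos^2\chi/(pa^2)$ and $\cos\chi\leq CX$, so $\omega I\,d\psi\leq C_\ep p^{-2}X^2dx$. The last claim follows, because $x|\partial_x\omega|+X|\partial_X\omega|+p^{-2}|g|\leq C_\ep\omega$ and $d\log V/dX\leq C_\ep/X$.

(iv) Here $\ep\sin\chi_0/C\leq\sin\chi\leq\sin\chi_0$, which gives \eqref{ell} and $|g|\leq Cp^2\omega$. For $V\leq1/2$ we have $w|\bar\xi|^{p}\leq CV^{p-n}(1+\ep)^p$, which is exponentially small. For $V\geq1/2$, comparison with the slope $\eta_0$ gives $|L|+|\eta L_\eta|\leq C\ep^2$ and $\omega\leq Cc^2$. Moreover, $\int pc^2\,d\log V\leq\int c\,d\phi\leq C\ep$.
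\end{proof}

For $\xi\in\R^2$, the Weierstrass excess is
\[
\mathbf e=H(V,\xi)-L-g\,(\xi_1-a)-L_\eta\,(\xi_2-\eta).
\]
Although $H$ is not convex in $\xi$, the excess is nonnegative. To quantify this, let
\[
\Psi(z)=\frac25z^2+\Bigl(\frac35-2\ep\Bigr)\sup_{|b|\leq1/\ep}(2bz-b^2).
\]
Define $Q=\Psi(\xi_2\,dP/d\log V-\sin\psi)$ in the front zone, and $Q=\frac1{50}\eta L_\eta(\xi_2/\eta-1)^2$ elsewhere.

\begin{lemma}\label{excess}
We have $L_\eta\geq0$ and $(1-\ep)\mathbf e\geq Q\geq0$. The function $L_\eta\xi_2+Q$ is convex and nondecreasing in $\xi_2\geq0$. Moreover,
\begin{equation}\label{flux}
w\bigl||\xi|^{p-2}\xi_1-|\bar\xi|^{p-2}a\bigr|\leq C_\ep\bigl((p\,\omega\,\mathbf e)^{1/2}+\mathbf e\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma~\ref{elem} with $\zeta=\xi/|\bar\xi|$ and $\nu=(\cos\chi,\sin\chi)$. Let $\nu^\perp=(\sin\chi,-\cos\chi)$ and $\varkappa=k/(am)$. Writing $\zeta_1=\cos\chi\,\zeta\cdot\nu+\sin\chi\,\zeta\cdot\nu^\perp$, we find
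\begin{equation}\label{exc}
\frac{\mathbf e}{mw|\bar\xi|^p}=(1+\varkappa)\bigl(D_1\sin^2\chi+D_2\cos^2\chi-(T-1)\,\zeta\cdot\nu^\perp\sin\chi\cos\chi\bigr)-\varkappa D_1 .
\end{equation}
By \eqref{cross}, the mixed term is at most $\sqrt{2/3}\,(D_1\sin^2\chi+D_2\cos^2\chi)$ in modulus. By \eqref{ell}, $12\varkappa\leq\sin^2\chi+p^{-1}\cos^2\chi$. Since $D_1\leq pD_2$, it follows that
\[
\mathbf e\geq\tfrac1{12}mw|\bar\xi|^p\bigl(D_1\sin^2\chi+D_2\cos^2\chi\bigr)\geq w|\bar\xi|^pD_1/C_\ep .
\]
With \eqref{cross}, this proves \eqref{flux}. By \eqref{L} and the bound on $\varkappa$,
\[
0\leq\eta L_\eta\leq mw|\bar\xi|^p\sin^2\chi\,\bigl(2+(p-2)\sin^2\chi\bigr).
\]
As $|\zeta-\nu|\geq\sin\chi\,|\xi_2/\eta-1|$, we get $\mathbf e\geq\frac1{48}\eta L_\eta(\xi_2/\eta-1)^2$. This settles all zones but the front one.

In the front zone, \eqref{exc} and Lemma~\ref{zones}(i) give $\mathbf e\geq(1-o_p(1))p^2P^2D_2$. Put $z=\xi_2\,dP/d\log V-\sin\psi$ and use \eqref{D2}. If $T\geq1-\ep$, then $(1-\ep)\mathbf e\geq(1-2\ep)z^2\geq\Psi(z)$. If $T<1-\ep$, then $1-|\zeta|^2\geq\ep/p$, so $(1-\ep)\mathbf e\geq\frac9{20}z^2+p/C_\ep\geq\Psi(z)$. Monotonicity holds because $|\Psi'(-\sin\psi)|\leq(2-4\ep)\sin\psi\leq(2+R_1)\sin\psi$.
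\end{proof}

We call $(V,\xi)$ \emph{admissible} if $U=V^\beta\in W^{1,p}(\Sp)$, $\min U=0$, $U\xi_1\in L^p(\Sp)$ and $\beta U\xi_2=|\nabla U|$. Where $U=0$, all expressions are read by continuity as functions of $(U,U\xi)$. Given a rank $\varrho$ of $U$, we evaluate functions of $(\psi,V)$ at $(\varrho,V)$ and define
\begin{gather*}
\cF=\frac1p\int_\Sp\bigl(w|\xi|^{p-2}\xi_1-G\bigr)-\cF_0,\qquad\text{where }\cF_0=\int_0^\pi M(\psi,V_0(\psi))\,I\,d\psi,\\
\cD=\int_\Sp\bigl(H(V,\xi)-g\,(\xi_1-a)\bigr),\qquad \cS=\int_\Sp\bigl((m+p-n)w|\xi|^{p-2}\xi_1-g\bigr).
\end{gather*}
In Section 4, $\cD$ will be a lower bound for the derivative of $p\cF$ in $\log r$. The quantity $\cS$ serves only to absorb the source term.

\begin{prop}\label{key}
There are $\ep$ and $p_0$, depending only on $N$, such that the following holds for $p\geq p_0$. We have $\cF_0>0$, and each admissible pair with $|\cF|\leq1/p$ satisfies
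\[
\cD+\tau\cS\geq\tau-p\cF^2\qquad\text{for }0\leq\tau\leq p^{-2}.
\]
If $\cF=0$ and $\cD\leq0$, then $V^*=V_0$ and $\xi=(a,\eta_0(V))$ a.e.
\end{prop}

\begin{proof}
\textit{Step 1. Reduction to one variable.} Let $\cE=\int_\Sp\mathbf e$. Let $\cT$ be the integral of $\mathfrak a$ over the graph of $V^*$. Let $\cQ=\int_0^\pi QI\,d\psi$, with $Q$ evaluated at $V=V^*$ and $\xi_2=(\log V^*)'$. Lemma~\ref{excess} and Lemma~\ref{rearr}(i) give
\begin{equation}\label{red}
\cD\geq\cT+\cQ+\ep\cE .
\end{equation}
Along the graph, $P$, $\phi$ and $X$ become functions of $\psi$. Let $\psi_\pm$ be the largest $\psi$ with $P(\psi)\leq\pm\sin\ep$. We measure the deviation from $V_0$ by
\[
v=P+\cos\psi\ \text{ (front)},\qquad v=\phi-\psi\ \text{ (middle)},\qquad v=X-x\ \text{ (back)}.
\]

Since $\min U=0$, we have $v=0$ at $x=0$. This is the only place where the zero of $U$ is used. Hardy's inequality now gives $\|v/x\|\leq2\|v_x\|$, with $L^2(dx)$ norms over the back part of the graph. As $Z=1$ for $X=x$, \eqref{R} gives $|Z-1|\leq o_p(1)|v|/x$. So Lemma~\ref{zones}(iii) yields
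\begin{equation}\label{back}
\cQ_{\rm back}\geq\frac1C\|X_x-Z\|^2\geq\frac1C\|v_x\|^2,\qquad \cT_{\rm back}\geq\Phi(v_{\rm end})-o_p(1)\bigl(1+\|v_x\|^2\bigr),
\end{equation}
where $v_{\rm end}$ is the value of $v$ at the end of the back part.

\textit{Step 2. First bounds.} Put $A=\int_0^\pi P_+^2I\,d\psi$. By \eqref{red}, \eqref{back} and Lemma~\ref{zones},
\[
\cD\geq\tfrac12\cQ+\ep\cE-C(1+A).
\]
By \eqref{flux} and the Cauchy--Schwarz inequality,
\begin{equation}\label{F1}
\Bigl|\cF-\int_0^\pi\bigl(M(\psi,V^*)-M(\psi,V_0)\bigr)I\,d\psi\Bigr|\leq o_p(1)\bigl((1+A)^{1/2}\cE^{1/2}+\cE\bigr).
\end{equation}
Replacing $\xi$ by $\bar\xi$ in $p^{-2}\cS$ produces an error of the same size. Lemma~\ref{zones} then gives $\cF_0=\sigma/2+o(1)$ and
\[
\bigl|\cF-\tfrac12(A-\sigma)\bigr|+\bigl|p^{-2}\cS-A\bigr|\leq o(1)(1+A+\ep\cE).
\]
If $|\cF|\leq1/p$, we conclude that
\begin{equation}\label{first}
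\cQ+\ep\cE\leq C(1+\cD_+),\qquad |A-\sigma|+|p^{-2}\cS-\sigma|\leq o(1)(1+\cD_+).
\end{equation}
This proves the required inequality when $\cD\geq1$, and it gives $\cS\geq1$ when $\cD\leq1$. It therefore suffices to prove the following claim, for some arbitrarily small $\ep$ and all large $p$:
\begin{equation}\label{claim}
|\cF|\leq1/p\ \text{ and }\ \cD\leq-p\cF^2\qquad\Longrightarrow\qquad V^*=V_0 .
\end{equation}
Indeed, if $V^*=V_0$, then $\cT=0$ by Lemma~\ref{model}. In that case \eqref{red} forces $\cE=\cD=\cF=0$, and so $\xi=\bar\xi$.

Suppose that the claim fails. Then there is a sequence of counterexamples with $\ep\to0$ and with $p\to\infty$ as fast as we please. Along it, all the terms $o(1)$ and $o_p(1)$ tend to zero.

\textit{Step 3. Convergence to the half-line.} By \eqref{first}, after passing to a subsequence, $(P-\sin\ep)_+$ converges weakly in $H^1(I\,d\psi)$ and strongly in $L^2(I\,d\psi)$ to some $\Pi\geq0$ with $\int\Pi^2I=\sigma$. We may also assume that $\pi/2-\psi_\pm\to d_\pm$, where $d_+\leq d_-$. Let $d=\max\{d_+,-\delta\}$. Since $\Pi$ vanishes for $\psi<\pi/2-d$, \eqref{eig} gives
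\[
B:=\int_0^\pi(\Pi'^2-n\Pi^2)I\,d\psi\geq-d-C_0d^2 .
\]
By Lemma~\ref{zones}(i) and lower semicontinuity, the lower limit of the front part of $\cT+\cQ$ is at least $B$. The residual part is at least $-o(1)$. In the middle part, the integrand is at least $I(\ell_1/50-\ell_2)\geq-59/60$.

If $d_-\leq-\delta$, then $d=-\delta$ and the length of the middle part tends to zero. So \eqref{red}, \eqref{back} and \eqref{Phi} give $0\geq B-\delta/2>0$, which is absurd. Thus $d_->-\delta$ and $v_{\rm end}\to d_-$. Using $d^2\leq d_-^2+2\delta(d_--d)$, we get
\[
0\geq B+\Phi(d_-)-\frac{59}{60}(d_--d)\geq\frac1{120}(d_--d)+C_0d_-^2 .
\]
Hence $d_-=d_+=0$ and $B\leq0$. It follows that $\Pi=(-\cos\psi)_+$.

In particular, the region between the graphs of $V^*$ and $V_0$ eventually avoids the residual zone. Let $\cJ$ be the smallest interval containing $\psi_\pm$ and $\phi_\pm$. It shrinks to $\pi/2$, and $P\to0$ uniformly on $\cJ$ by monotonicity. Put
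\[
\cN^2=\int_{\psi_+}^\pi(v'^2+v^2)I\,d\psi+\int_{\psi_-}^{\psi_+}v'^2\,d\psi+\|v_x\|^2,\qquad v_\pm=\phi_\pm-\psi_\pm .
\]
Then $0<\cN\leq C$, $|\phi-\psi|\leq C\cN$ on $\cJ$, and $v_+-v_-=o(1)\cN$.

\textit{Step 4. Second order expansion.} We show that
\begin{equation}\label{T}
\cT=-n\int_{\psi_+}^\pi v^2I\,d\psi+\frac K2v_-^2+o(1)\cN^2 .
\end{equation}
Write $\mathfrak a=\mathfrak a_1\,dz+\mathfrak a_2\,d\psi$, where $z$ is any coordinate on the $V$-axis. Let $z^*(\psi)$ and $z_0(\psi)$ describe the two graphs. The function $\int_{z_0}^{z^*}\mathfrak a_1\,dz$ vanishes at $\psi=0$ and at $\psi=\pi$, and $\mathfrak a$ integrates to zero over the graph of $V_0$. Hence
\[
\cT=\int_0^\pi\cR\,d\psi,\qquad \cR=\mathfrak a_2(\psi,z^*)-\mathfrak a_2(\psi,z_0)-\int_{z_0}^{z^*}\partial_\psi\mathfrak a_1\,dz .
\]
So $\cR$ is the integral of $\mathfrak r=\partial_z\mathfrak a_2-\partial_\psi\mathfrak a_1$ from $z_0$ to $z^*$, plus the jumps of $\mathfrak a_2$. The function $\mathfrak r$ is the Euler--Lagrange expression of the integral curves of the slope field. By Lemma~\ref{model}, it vanishes \emph{exactly} on the graph of $V_0$. With Lemma~\ref{zones}, this gives the following estimates.
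\begin{itemize}
\item In the front zone, for $\psi\geq\pi/4$ and $z=P\leq3/2$, we have $\mathfrak r=-(2n+o_p(1))(P+\cos\psi)I$.
\item In the middle zone, with $z=\phi$, \eqref{EL} gives $\mathfrak r=(n-1)\ell_1I(\psi)(\cot\phi-\cot\psi)$.
\item In the back zone, the form $E(dX-dx)$ is closed. In the coordinates $(x,X)$, \eqref{R} therefore gives $|\mathfrak r|\leq o_p(1)|X-x|/x^2$ for $1/2\leq X/x\leq2$.
\end{itemize}

To the right of $\cJ$ we deduce that $\cR=-(n+o_p(1))v^2I$. When $P>3/2$ this follows directly from the bounds on $\partial_\psi R_1$, $R_1$ and $R_2$, since then $v\geq P/3$. To the left of $\cJ$ we get $|\cR|\,d\psi\leq o_p(1)(v/x)^2dx$. When $X/x\notin[1/2,2]$ this follows directly from \eqref{R}. By Hardy's inequality, this part contributes $o(1)\cN^2$. For $\psi\in\cJ$ the integral of $\mathfrak r$ is $O(\cN^2)$, so it too contributes $o(1)\cN^2$.

It remains to add the jumps at the levels $\phi=\phi_\pm$. They contribute $\int_{\psi_\pm}^{\phi_\pm}[\mathfrak a_2]_\pm\,d\psi$, where the bracket denotes the value above the level minus the value below it. The jump $[\mathfrak a_2]_\pm$ vanishes at $\psi=\phi_\pm$, where both slopes equal $\eta_0$. At these levels and for $\psi\in\cJ$, Lemma~\ref{zones} gives $\partial_\psi\mathfrak a_2=o(1)$ in the front and middle zones, and $\partial_\psi\mathfrak a_2=K+o(1)$ in the back zone. So the two contributions are $o(1)v_+^2$ and $(K/2+o(1))v_-^2$. This proves \eqref{T}.

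\textit{Step 5. Conclusion.} By \eqref{red}, \eqref{back} and \eqref{T},
\begin{equation}\label{last}
\int_{\psi_+}^\pi\Bigl(\frac25v'^2-nv^2\Bigr)I\,d\psi+\frac K2v_+^2+\frac1C\Bigl(\int_{\psi_-}^{\psi_+}v'^2d\psi+\|v_x\|^2\Bigr)+\ep\cE+p\cF^2\leq o(1)\cN^2 .
\end{equation}
In particular $\ep\cE\leq C\cN^2$ and $\cF=o(1)\cN$.

We now estimate $M(\psi,V^*)-M(\psi,V_0)$ by Lemma~\ref{zones}. To the right of $\cJ$ it equals $-v\cos\psi+v^2/2+o(1)|v|(1+P)$. On $\cJ$ it is $O(\cN)$, because the jumps of $\omega$ also vanish at $\psi=\phi_\pm$. Its integral over the left of $\cJ$ is $o(1)\cN$. Since $\int_{\psi_+}^\pi v^2I\to0$ by Step 3, \eqref{F1} gives
\[
\int_{\psi_+}^\pi v\cos\psi\,I\,d\psi=o(1)\cN .
\]
A subsequence of the front parts of $v/\cN$ converges weakly in $H^1$ and strongly in $L^2$ to a function $v_\infty$ on $(\pi/2,\pi)$, with $v_\infty(\pi/2)=\lim v_+/\cN$. It is orthogonal to $\cos\psi$. By \eqref{last} and \eqref{gap}, $v_\infty=0$. Then \eqref{last} reads $\cN^2/C\leq o(1)\cN^2$, a contradiction. This proves \eqref{claim} and the proposition.
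\end{proof}

\section{Proof of Theorem~\ref{T1}}

We fix $\ep$ and $p\geq p_0$ as in Proposition~\ref{key}. Constants may now depend on $p$ and $q$. For $u$ as in Theorem~\ref{T1} and $r=e^t$, put
\begin{equation}\label{pair}
U=V^\beta=r^{-\alpha}u(r\,\cdot),\qquad \xi=\frac r{\beta u}\bigl(\partial_ru,\ |\nabla_{\partial B_r}u|\bigr).
\end{equation}
This pair is admissible for a.e.\ $t$, and we denote its value of $\cF$ by $\cF[u](t)$. If $\Theta$ is a positive function of $t$, then $\cF[u;\Theta](t)$ denotes the value obtained by multiplying $U$ by $\Theta(t)$ and keeping $\xi$.

For bounded $U$, the derivative of $G$ with respect to $U$ is bounded by $C\psi^{(\beta-1)(p-2)}$, which belongs to $L^{p'}(I\,d\psi)$. Also $F$ is a locally Lipschitz function of $U$, and $pw|\xi|^{p-2}\xi_1=F|U\xi|^{p-2}U\xi_1$. We need two lemmas.

\begin{lemma}\label{lim}
Let $u_i\to u$ as in Lemma~\ref{comp}, in a ball centered at $0$. Assume that each $u_i$ has a zero on each concentric sphere, and that $\Theta_i\to1$ locally uniformly. Then $\cF[u_i;\Theta_i]\to\cF[u]$ in $L^1_{\rm loc}(dt)$. If $u\not\equiv0$ in an interior shell $\{t_1<t<t_2\}$ and $A_i\to\infty$, then $\int_{t_1}^{t_2}\cF[A_iu_i;\Theta_i]\,dt\to+\infty$.
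\end{lemma}

\begin{proof}
The first claim follows from the preceding remarks. For large $V$ we have $w=w_\infty U^{2p-2}$ with $w_\infty>0$. By \eqref{L}, $g/w\to a^{p-1}(p-2n)$ as $V\to\infty$, so $G/w\to\frac12a^{p-1}(1-\frac n{p-n})$. Thus $pA_i^{2-2p}\cF[A_iu_i;\Theta_i]$ converges in $L^1(t_1,t_2)$ to
\begin{equation}\label{big}
w_\infty\int_\Sp U^{2p-2}\Bigl(|\xi|^{p-2}\xi_1-\frac{a^{p-1}}2\Bigl(1-\frac n{p-n}\Bigr)\Bigr),
\end{equation}
where $(U,\xi)$ is associated with $u$.

We use a form of Picone's identity (compare \cite{AH}). Let $b=|x|^\gamma+\rho$ with $\rho>0$, and let $\Gamma=(u/b)^{p-1}$. The measure $\Delta_pb$ is concentrated at $0$, where $\Gamma$ vanishes. So the divergence of $2\Gamma|\nabla u|^{p-2}\nabla u-\Gamma^2|\nabla b|^{p-2}\nabla b$ is at least
\[
2\nabla\Gamma\cdot\bigl(|\nabla u|^{p-2}\nabla u-\Gamma|\nabla b|^{p-2}\nabla b\bigr)\geq0 .
\]
Taking the flux through a sphere and letting $\rho\to0$, we get, for a.e.\ $t$,
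\[
\int_\Sp U^{2p-2}|\xi|^{p-2}\xi_1\geq\frac{a^{p-1}}2\Bigl(\frac\gamma\alpha\Bigr)^{p-1}\int_\Sp U^{2p-2}.
\]
Since $\gamma/\alpha=1-\frac n{(p-1)(p-n)}$, Bernoulli's inequality gives $(\gamma/\alpha)^{p-1}>1-\frac n{p-n}$. Hence \eqref{big} has a positive integral over $(t_1,t_2)$.
\end{proof}

\begin{lemma}\label{inv}
For each $A>0$ there is $C_A$ with the following property. Let $u,h$ be as in Theorem~\ref{T1}, with $u\leq A|x|^\alpha$ for $t_1<t<t_2$. Put
\[
\tau(t)=C_A\|h\|_{L^q}e^{\delta_1t},\qquad \Theta=e^{\beta\tau/\delta_1}.
\]
Assume that $\tau(t_2)\leq p^{-2}$ and $\Theta(t_2)\leq2$. Then there is a function $b$, with $0\leq b\leq\tau$, such that $Y=p\cF[u;\Theta]-b$ has a right continuous representative which stays positive on $(t,t_2)$ whenever $Y(t)>0$.
\end{lemma}

\begin{proof}
Extend $h$ by zero. Multiply $U$ in \eqref{pair} by $\Theta$, so that $\partial_t\log V=\xi_1-a+\tau$. Let $\Xi=V^{p-n}|\xi|^{p-2}\,r\nabla u/(\beta u)$, viewed as a vector field on the cylinder $(t_1,t_2)\times\Sp$. The inequality for $u$ becomes
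\[
\operatorname{div}\Xi+\bigl(k-(p-n)\tau\bigr)V^{p-n}|\xi|^{p-2}\xi_1\geq-(\Theta/\beta)^{p-1}r^{N-k}h .
\]
We test it with $F(V)/p$ times a nonnegative function of $t$. In the sense of distributions,
\[
\frac d{dt}\int_\Sp w|\xi|^{p-2}\xi_1\geq\int_\Sp H(V,\xi)+\tau\int_\Sp(m+p-n)w|\xi|^{p-2}\xi_1-h_0,
\]
where $h_0(t)=C(A)r^{N-k}\int_\Sp h(r\,\cdot)$. By Lemma~\ref{rearr}(ii), the function $\int_\Sp G=\int_0^\pi G(\psi,V^*)I\,d\psi$ is locally absolutely continuous, with derivative $\int_\Sp g\,(\xi_1-a+\tau)$. Therefore
\begin{equation}\label{mono}
p\cF'\geq\cD+\tau\cS-h_0,
\end{equation}
and the right-hand side is locally integrable.

Put $\bar h(t)=\int_t^{t+1}h_0$ and $b(t)=\int_t^{t+1}(t+1-t')h_0(t')\,dt'$. Then $b'=\bar h-h_0$. By H\"older's inequality we can choose $C_A$ so that $b\leq\bar h\leq\tau/2$. By \eqref{mono}, $Y$ is locally of bounded variation and the singular part of $Y'$ is nonnegative. Where $0<Y\leq1/2$ we have $|\cF|\leq1/p$, and Proposition~\ref{key} gives
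\[
Y'\geq\tau-(Y+b)^2-\bar h\geq-2Y^2\geq-Y .
\]
So $Y$ cannot reach zero from above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\textit{Step 1. Proof of (i).} By scaling we may take $R=1$. Suppose that no constant works. After multiplying by constants, we find $u_i,h_i$ such that $\sup|x|^{-\alpha}u_i>i$, while $\max u_i+\|h_i\|_{L^q}$ tends to zero as fast as we please. Let $r_i=e^{t_i}$ be the largest radius with $\max_{\partial B_{r_i}}u_i=i\,r_i^\alpha$. Then $r_i\to0$. We can arrange that Lemma~\ref{inv} applies on $(t_i,0)$ with $A=i$, and that $\Theta_i\to1$ uniformly.

The functions $u_i(r_ix)/(i\,r_i^\alpha)$ are at most $|x|^\alpha$ for $|x|\geq1$, and their maximum on $\partial B_1$ is $1$. Their source terms tend to zero in $L^1_{\rm loc}$, so they are bounded in $B_1$ by the maximum principle. By Lemma~\ref{comp}, a subsequence converges to a function which is not identically zero in $B_e\setminus\overline B_1$. By Lemma~\ref{lim}, the corresponding function $Y_i$ is positive somewhere in $(t_i,t_i+1)$.

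Lemma~\ref{inv} now gives $\cF[u_i;\Theta_i]>0$ a.e.\ on $(-2,-1)$. But $u_i\to0$, so by Lemma~\ref{lim} these functions converge to $\cF[0]=-\cF_0<0$. This contradiction proves (i).

\textit{Step 2. Proof of (ii).} By (i) and Lemma~\ref{comp}, the functions $r^{-\alpha}u(rx)$ have subsequential limits $u_\infty$ as $r\to0$. Each limit is $p$-subharmonic and has a zero on each sphere centered at $0$.

For each $\theta>0$, Lemma~\ref{inv} applies to $u/\theta$ on some interval $(-\infty,t_2)$. So either $Y>0$ for all sufficiently negative $t$, or $Y\leq0$ for all such $t$. Let $\mathcal A$ be the set of $\theta$ for which the first case occurs. Since $b\to0$ and $\Theta\to1$ as $t\to-\infty$, every limit $u_\infty$ satisfies
\[
\cF[u_\infty/\theta]\geq0\ \text{ for }\theta\in\mathcal A,\qquad \cF[u_\infty/\theta]\leq0\ \text{ for }\theta\notin\mathcal A .
\]
The set $\mathcal A$ is bounded, because $\cF[0]<0$. If it is empty, Lemma~\ref{lim} shows that all limits vanish, and we take $\kappa=0$.

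Otherwise let $\kappa=\sup\mathcal A$. By continuity, $\cF[u_\infty/\kappa]=0$ for a.e.\ $t$. Then \eqref{mono}, with $h=0$, gives $\cD\leq0$. By Proposition~\ref{key}, the pair associated with $u_\infty/\kappa$ satisfies $V^*=V_0$ and $\xi=(a,\eta_0(V))$. Thus $V$ does not depend on $t$, and $\phi(V)$ is a $1$-Lipschitz function on $\Sp$ which takes the values $0$ and $\pi$. Such a function is the geodesic distance from its zero. By Lemma~\ref{model}, $u_\infty=\kappa W\circ O$ for some orthogonal $O$.
\end{proof}

\section{Proofs of Theorem~\ref{T2} and Theorem~\ref{T3}}

We write $u=u_\Sigma$. Testing the equation with $\varphi\,u/\max\{|u|,\rho\}$, where $\varphi\geq0$, and letting $\rho\to0$, we obtain $-\Delta_p|u|\leq|f|$ in $\R^N$. If $\Sigma$ is connected, $z\in\Sigma$ and $R\leq\frac12\diam\Sigma$, then $\Sigma$ meets $\partial B_r(z)$ for all $r<R$. So Theorem~\ref{T1} applies to $|u|$ in $B_R(z)$. We also have $\int_{B_r(z)}|f|\leq Cr^{k+\delta_1}$ and the Caccioppoli inequality
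\begin{equation}\label{cacc}
\int_{B_r(z)}|\nabla u|^p\,dx\leq C(N,p)\Bigl(r^{N-p}\max_{\overline B_{2r}(z)}|u|^p+\max_{\overline B_{2r}(z)}|u|\int_{B_{2r}(z)}|f|\,dx\Bigr).
\end{equation}
Below, $\varphi_r(x)=\min\{1,(2-|x-z|/r)_+\}$.

\begin{proof}[Proof of Theorem~\ref{T2}]
\textit{Step 1.} The norms $\|u\|_{L^\infty}$ and $\|\nabla u\|_{L^p}$ are bounded independently of $\Sigma$. So (i) follows from Theorem~\ref{T1}(i), with $R=d/2$, and from \eqref{cacc}.

\textit{Step 2.} Let $\Gamma\subset\overline\Omega$ be an arc of length $r$ starting at $z\in\Sigma$. The function $(1-\varphi_r)u$ vanishes on $\Sigma\cup\Gamma$. By (i),
\[
C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma\cup\Gamma)\leq E_{f,\Omega}((1-\varphi_r)u)-E_{f,\Omega}(u)\leq Cr .
\]
The set $\Sigma'$ is arcwise connected. Take a dense sequence $(x_i)$ in it, and let $\Sigma_0=\Sigma$. Obtain $\Sigma_i$ from $\Sigma_{i-1}$ by adding an arc in $\Sigma'$ which starts at $x_i$ and stops when it first meets $\Sigma_{i-1}$. The lengths of these arcs add up to at most $\mathcal H^1(\Sigma'\setminus\Sigma)$, and $\diam\Sigma_i\geq d$. Hence
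\[
C_{f,\Omega}(\Sigma)-C_{f,\Omega}(\Sigma_i)\leq C\,\mathcal H^1(\Sigma'\setminus\Sigma).
\]
A subsequence of $u_{\Sigma_i}$ converges weakly and uniformly to a function vanishing on $\Sigma'$. So $\lim C_{f,\Omega}(\Sigma_i)\leq C_{f,\Omega}(\Sigma')$, and (ii) follows.

\textit{Step 3.} Let $\kappa(z)$ be the number given by Theorem~\ref{T1}(ii) for $|u|$. The limits of $r^{-\alpha}u(z+rx)$ have constant sign, because $\{W>0\}$ is connected. If $\kappa(z)>0$, a local Hausdorff limit of $(\Sigma-z)/r$ lies in the half-line $\{W\circ O=0\}$ and meets all spheres centered at $0$. So it equals that half-line.

Suppose that $z_i\to z$, $z_i\neq z$ and $\kappa(z_i)\geq\kappa_0$. Let $r_i=|z_i-z|$. Along a subsequence, $(z_i-z)/r_i$ tends to a unit vector $e$, and $r_i^{-\alpha}|u(z+r_ix)|\to\kappa(z)W(Ox)$. This limit vanishes at $e$, so it is at most $C\rho^\beta$ on $\overline B_\rho(e)$ for $\rho\leq1/2$. Theorem~\ref{T1}(i) in $B_{\rho r_i}(z_i)$ gives $\limsup\kappa(z_i)\leq C\rho^{\beta-\alpha}$. Since $\beta>\alpha$, this is a contradiction for small $\rho$. As $\Sigma$ is compact, (iii) follows.
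\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The continuum $\Sigma$ has finite length, so it is locally connected and arcwise connected. Let $z$ be a non-cut point, that is, a point for which $\Sigma\setminus\{z\}$ is connected. There are arbitrarily small connected, relatively open sets $D\ni z$ such that $\Sigma'=\Sigma\setminus D$ is connected; this fact is used in the same way in \cite{BSt}. To obtain them, enclose $\Sigma\setminus B_\rho(z)$ in a continuum contained in $\Sigma\setminus\{z\}$, and let $D$ be the component of $z$ in the complement of that continuum in $\Sigma$. With $r=\sup_{x\in D}|x-z|$, we have $\mathcal H^1(D)\geq r$, and $\Sigma'$ meets $\overline B_r(z)$.

Let $v=u_{\Sigma'}$. The function $(1-\varphi_r)v$ is a test function for the equation of $u$. Thus
\[
C_{f,\Omega}(\Sigma')=\int\Bigl(|\nabla u|^{p-2}\nabla u\cdot\nabla\bigl((1-\varphi_r)v\bigr)+f\varphi_rv-\frac1p|\nabla v|^p\Bigr)dx .
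\]
In $B_{2r}(z)$, Morrey's inequality gives $|v|\leq Cr^{1-N/p}\|\nabla v\|_{L^p(B_{2r}(z))}$. We apply Young's inequality inside and outside this ball, and use the minimality of $\Sigma$:
\[
\lambda r\leq C_{f,\Omega}(\Sigma')-C_{f,\Omega}(\Sigma)\leq C(N,p)\Bigl(\int_{B_{2r}(z)}|\nabla u|^p\,dx+\Bigl(r^{1-N/p}\int_{B_{2r}(z)}|f|\,dx\Bigr)^{p'}\Bigr).
\]
Divide by $r$ and let $r\to0$. By \eqref{cacc}, $\lambda\leq C(N,p)\kappa(z)^p$.

By Theorem~\ref{T2}(iii), $\Sigma$ has only finitely many non-cut points, and its blow-up limits at these points are half-lines. Joining them successively by arcs gives a finite tree in $\Sigma$ which contains them all. No proper subcontinuum of a continuum contains all its non-cut points \cite[Chapter VI]{N}. So this tree is $\Sigma$, and its endpoints are the non-cut points.
\end{proof}

\end{document}
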